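# How Sparse Can a Nonparametric Off-Policy Policy Gradient Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric off-policy policy gradient (NOPG) differentiates the solution of a kernel Bellman equation. It fits in linear memory only because each row of its transition matrix is cut down to a few entries. We determine, for deterministic policies, when the result is still the policy gradient. Keeping $k$ entries per row multiplies the contribution of every state after the first by an explicit factor in $[0,1]$. With fixed $k$ and conventional bandwidths this factor vanishes, leaving a semi-gradient that can have the wrong sign. We give necessary and sufficient conditions on $k$ and the bandwidths for consistency. With one common bandwidth, two entries per row suffice exactly when the state has at least three dimensions. Finally, with separate state and action bandwidths, a closed-form rescaling makes two entries per row minimax optimal for state dimension at most four.

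## 1 Introduction

Off-policy actor-critic methods often drop the part of the policy gradient that passes through the critic (Degris et al., 2012; Imani et al., 2018). Tosatto et al. (2020) retain it. Their algorithm, NOPG, builds an $n\times n$ transition matrix from $n$ samples with Nadaraya-Watson weights, solves the resulting Bellman equation, and differentiates the solution. To save memory they sparsify the matrix, keeping five or ten entries per row in their linear-quadratic experiment. Their theory, like that of Tosatto et al. (2022), concerns the bias of the value function with infinite data and a dense matrix.

We ask whether the sparse estimate is still the full gradient. There are two reasons for doubt. If a kernel window holds many samples, the few that are kept have nearly equal weights, which barely respond to the policy. If it holds few, the regression is inconsistent and its derivative is mostly noise.

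The first effect turns out to be real, and we compute it. The second can be overcome, because the gradient averages over states. At the nearest-neighbor scale $h$, about $h^{-d_s}$ samples lie next to the graph of the policy, where $d_s$ is the state dimension. Each contributes a difference quotient with noise of order $1/h$. This suggests a variance of order $h^{d_s-2}$, so that a larger state dimension helps. We prove this for the infinite-horizon estimator, which reuses the same samples at every step, and show that the resulting thresholds are exact. To our knowledge, these are the first finite-sample guarantees for the NOPG gradient, sparse or dense.

## 2 Notation and Background

Write $x=(s,a)\in\mathbb R^{d}$, where $d=d_s+d_a$ and $d_s,d_a\ge1$. The Markov decision process has discount $\gamma\in(0,1)$, initial density $\mu_0$, transition density $p(s'|x)$ and mean reward $r(x)$. The data are $n$ i.i.d. tuples $(x_i,r_i,s_i')$, with $x_i=(s_i,a_i)$ drawn from an unknown density $\beta$.

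The policy $\pi_\theta$ is deterministic. We fix $\theta$ and take it to be scalar, since a vector can be treated one coordinate at a time. A dot denotes $\partial_\theta$. Put $x(s)=(s,\pi_\theta(s))$ and $u(s)=\dot\pi_\theta(s)$.

**Assumption 1.** There are $L\ge1$ and a compact set $\mathcal S$ supporting $\mu_0$ and every $p(\cdot|x)$ such that:

1. $\mu_0$ and $|r_i|$ are at most $L$. The functions $r$ and $p(s'|\cdot)$ on $\mathbb R^d$ are bounded by $L$, and their gradients are bounded by $L$ and $L$-Lipschitz.
2. $\pi_\theta(s)$ is measurable in $s$ and continuously differentiable in $\theta$, with $|\dot\pi_\theta|\le L$.
3. $\beta\le L$, and $\beta$ vanishes outside the ball of radius $L$. For all $s\in\mathcal S$ and $x\in\mathbb R^d$, we have $\beta(x(s))\ge1/L$ and $|\beta(x)-\beta(x(s))|\le L|x-x(s)|$.

**Deterministic Policy Gradient.** Let $V$ and $Q$ be the value functions of $\pi_\theta$. Let $\mu_t$ be the state density at time $t$ and $\mu_+=\sum_{t\ge1}\gamma^t\mu_t$. The derivative of the return is (Silver et al., 2014)
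$$G=\int(\mu_0+\mu_+)\,g\,ds,\qquad g(s)=u(s)\cdot\nabla_aQ(x(s)).$$
Ignoring the dependence of $Q$ on $\theta$ gives the *semi-gradient* $\int\mu_0\,g\,ds$. Kallus and Uehara (2020) estimate the finite-horizon gradient by doubly robust methods. Their guarantees require estimates of $Q$ and of the behavior policy that converge uniformly, together with their action derivatives. We need no consistent estimate of either, and $\beta$ need not be differentiable.

**Local Averaging with Few Neighbors.** Kernel Bellman equations go back to Ormoneit and Sen (2002) and Kroemer and Peters (2011). Giegrich et al. (2023) prove that $k$-nearest-neighbor resampling estimates the return consistently when $k\to\infty$ and $k/n\to0$. In static problems, an average of inconsistent local fits can be consistent, as in matching (Abadie and Imbens, 2006) and density-weighted average derivatives (Cattaneo et al., 2014). Integrating over a submanifold removes its dimension from the rate (Newey, 1994; Chen and Gao, 2025). These results do not cover derivatives taken through truncated weights and a Bellman fixed point.

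**Differentiating Through a Selection.** Pathwise derivatives miss jumps (Suh et al., 2022), including those of top-$k$ selection (Xu et al., 2026). Gong et al. (2026) bound the gradient error of a truncated softmax in terms of the discarded mass times the size of the logit derivatives. Here those derivatives diverge as the bandwidth shrinks, and we identify the missing part to leading order.

## 3 Sparsified Nonparametric Policy Gradient

Fix bandwidths $0<h_s\le h_a$ and an integer $1\le k\le n$. Define
$$K_i(s)=\exp\Big(-\frac{|s_i-s|^2}{2h_s^2}-\frac{|a_i-\pi_\theta(s)|^2}{2h_a^2}\Big).$$
The samples with the $k$ largest values $K_i(s)$ are *kept* at $s$. The weights $w_i^{(k)}(s)$ are proportional to $K_i(s)$ on the kept samples, vanish on the others, and sum to one.

**Definition 1.** Let $\varepsilon_i=\int\mu_0\,w_i^{(n)}ds$, $\hat P_{ij}=w_j^{(k)}(s_i')$, $\Lambda=I-\gamma\hat P$ and $\mathbf r=(r_i)_i$. The sparsified gradient is the derivative of $\varepsilon^\top\Lambda^{-1}\mathbf r$, namely
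$$\hat G=\dot\varepsilon^\top\Lambda^{-1}\mathbf r+\gamma\,\varepsilon^\top\Lambda^{-1}\,(\partial_\theta\hat P)\,\Lambda^{-1}\mathbf r.\tag{1}$$

Ties have probability zero, so the derivative exists almost surely. For $k=n$, this is the deterministic NOPG estimate with the next-state kernel evaluated at its mean, as in all the configurations tabulated by Tosatto et al. (2020). That paper does not spell out its truncation rule. We keep the largest entries and renormalize, which takes $O(kn)$ memory.

**Scales.** Put
$$\nu=nh_s^{d_s}h_a^{d_a},\qquad \delta=h_a\max(1,\nu^{-1/d}),$$
$$m=\min(k,\lceil\nu\rceil),\qquad \lambda=(m/\nu)^{1/d},\qquad N=n(\lambda h_a)^{d_a}.$$
Up to constants, $\nu$ is the expected number of samples in a window and $\delta$ bounds the distance over which the weights spread. The number of significant entries in a row is about $m$, and the number of samples that influence the matrix is about $N$.

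**Definition 2.** Order the kernel values at $s$ as $K_{(1)}>K_{(2)}>\cdots$. The *attenuation* is $\kappa(s)=1$ if $k=n$, and otherwise
$$\kappa(s)=1-\mathbb E\sum_{j=1}^k\frac{K_{(k+1)}}{\sum_{l\le k+1,\ l\ne j}K_{(l)}}.\tag{2}$$

The $j$-th summand is the weight that the first discarded sample would receive if it replaced the $j$-th kept one. It is at most the weight of the latter, so $0\le\kappa\le1$.

**Theorem 1.** *Under Assumption 1 there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $\eta\in(0,1)$, then with probability at least $1-\eta$,*
$$\Big|\hat G-\int(\mu_0+\kappa\,\mu_+)\,g\,ds\Big|\le C_\eta\Big(\delta+\frac1{h_a\sqrt N}\Big).$$
*Here $\delta_0$ depends only on $L,\gamma,d$, and $C_\eta$ only on these and $\eta$.*

No lower bound on $\nu$ is needed. All proofs are in the supplementary material.

## 4 Error Analysis of Sparse Estimates

From now on $k$, $h_s$ and $h_a$ may depend on $n\to\infty$. We first describe the attenuation. Let $v_d$ be the volume of the unit ball.

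**Theorem 2.** *Let Assumption 1 hold, let $\delta\to0$, and let $s\in\mathcal S$.*

*(a) If $k\ge2$ and $k/\nu\to\infty$, then $\kappa(s)\to1$.*

*(b) If $k=1$ or $k/\nu\to0$, then $\kappa(s)\to0$.*

*(c) If $k/\nu$ is bounded, then $\limsup_n\sup_s\kappa(s)<1$. If moreover $k\to\infty$ and $k/\nu\to c>0$, then*
$$\kappa(s)\to1-\Big(d\int_0^1e^{R^2(1-t^2)/2}\,t^{d-1}dt\Big)^{-1},\qquad R^d=\frac{c}{v_d\,\beta(x(s))}.$$

The limit in (c) decreases in $\beta$. Truncation therefore discounts most the states where the data cover the policy best.

**Theorem 3.** *Fix $\gamma,d_s,d_a$ and let $\delta\to0$. Then $\hat G\to G$ in probability for every problem satisfying Assumption 1 if and only if*
$$k\ge2\ \text{eventually},\qquad k/\nu\to\infty,\qquad n\,\delta^{d_a}h_a^2\to\infty.\tag{3}$$

The attenuation can also be removed directly. Take $k=2$, define $R(s)$ by $K_{(3)}(s)=e^{-R(s)^2/2}$, and set
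$$\tau(R)=d\int_0^1\tanh\Big(\frac{R^2(1-t^2)}4\Big)t^{d-1}dt.$$
Let $\hat G^\circ$ be (1) with row $i$ of $\partial_\theta\hat P$ divided by $\tau(R(s_i'))$.

**Theorem 4.** *Let $d_*=\max(d_s,4)$, $h_a=n^{-1/(d_a+d_*)}$ and $h_s=h_a^{d_*/d_s}$. Under Assumption 1, for $n\ge n_0(L,\gamma,d)$ and with probability at least $1-\eta$,*
$$|\hat G^\circ-G|\le C_\eta\,n^{-1/(d_a+d_*)}.$$
*Conversely, for $L$ large enough there is $c>0$ such that every estimator errs by at least $c\,n^{-1/(d_a+4)}$, with probability at least $1/4$, on some problem satisfying Assumption 1. Hence $\hat G^\circ$ is minimax rate optimal for $d_s\le4$.*

For comparison, the optimal rate for the derivative of such a regression function at one point is $n^{-1/(d+4)}$ (Stone, 1980). The estimate $\hat G^\circ$ converges faster in every dimension, although its fitted reward at each next state averages only two noisy observations.

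## 5 Consequences for Sparsity and Bandwidth

We use the theorems to answer three questions, assuming $\delta\to0$ throughout.

1. What does a conventionally tuned sparse NOPG estimate?
2. How many entries per row are needed?
3. Does a wider action kernel help?

### 5.1 Conventional Bandwidths

Consistent regression from noisy rewards requires $\nu\to\infty$, while linear memory requires bounded $k$. Suppose more generally that $k/\nu\to0$, and let $d_s\ge2$. Then
$$Nh_a^2=m(\lambda h_s)^{-d_s}h_a^2\ge m/\lambda^2\to\infty.$$
By Theorems 1 and 2, $\hat G$ converges in probability to the semi-gradient $\int\mu_0g\,ds$. Section C gives a problem with $G=-1$ and $\hat G\to+1$ at every policy in the class.

### 5.2 One Common Bandwidth

Let $h_s=h_a=h$, so that $\delta=\max(h,n^{-1/d})$. Condition (3) becomes
$$k\ge2,\qquad n^{-\alpha}\ll h\ll(k/n)^{1/d},\qquad \alpha=\max\Big(\frac1{d_a+2},\frac{d_s}{2d}\Big).$$
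The table shows when this range is nonempty.

| State dimension | Lower limit on $h$ | A consistent bandwidth exists exactly when |
|---|---|---|
| $d_s=1$ | $n^{-1/(d_a+2)}$ | $k\gg n^{1/(d_a+2)}$ |
| $d_s=2$ | $n^{-1/d}$ | $k\to\infty$ |
| $d_s\ge3$ | $n^{-d_s/(2d)}$ | $k\ge2$ |

### 5.3 A Wider Action Kernel

For bounded $k$, condition (3) forces $\nu\to0$. In that case
$$n\delta^{d_a}h_a^2=(h_a/h_s)^{d_s}\,\delta^{2-d_s}\,\nu^{2/d}.$$
For $d_s\le2$, consistency with bounded $k$ therefore requires $h_a/h_s\to\infty$. With such a ratio, two entries suffice in every dimension: for example, $h_a=\nu=1/\log n$ satisfies (3). Tosatto et al. (2020) widen the action kernel by factors of 20 to 50 to cover gaps between sampled actions. Our result gives a second reason to widen it.

## 6 Conclusion and Future Work

Sparsification changes the quantity that NOPG estimates. It preserves the full gradient only if a row keeps at least two entries, and many more than the expected number of samples in a window. Shrinking the window achieves this in linear memory, and a rescaling attains the minimax rate for $d_s\le4$.

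Our results concern a fixed deterministic policy, independent samples and bounded transition densities. They do not cover deterministic dynamics or guarantees that hold uniformly along an optimization path. The minimax rate for $d_s>4$ also remains open.

# Supplementary Material

Constants $c,C>0$ depend only on $L,\gamma,d$ and on any exponent $q$ in the statement. We write $O_P(b)$ for a quantity bounded by $C_\eta b$ with probability at least $1-\eta$, for every $\eta$. Throughout, $\delta$ is small, $X=(x_1,\dots,x_n)$ and $\langle z\rangle=1+|z|$.

## A The Truncated Weights

Initial states use all $n$ samples, while later states use $k$. To treat both together, we place the initial states in a separate copy of $\mathcal S$, on which $k$ is replaced by $n$. The symbols $w_i,m,\lambda,\kappa$ refer to the copy containing $s$, while $N$ keeps its meaning from Section 3. Integrals over $s$ run over both copies unless stated otherwise. Let $\mu$ equal $\mu_0$ on the initial copy and $\mu_+$ on the other.

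Put $\ell_s=\lambda h_s$, $\ell_a=\lambda h_a$ and
$$z_i(s)=\Big(\frac{s_i-s}{\ell_s},\frac{a_i-\pi_\theta(s)}{\ell_a}\Big),\qquad\text{so that}\quad K_i=e^{-\lambda^2|z_i|^2/2}.$$
The definitions give the following facts.

- We have $\ell_s\le\ell_a\le2\delta$ and $n\ell_s^{d_s}\ell_a^{d_a}=m$. In particular, $m/n$ is small.
- If $m<k$ then $\lambda\ge1$. If $m\ge2$ then $\lambda^2\le2$.
- For fixed $s$, the variable $z_i$ has density $(m/n)\beta(x_i)\le Lm/n$.

Since $\ell_s^{d_s}/m\le1/N$, it follows that
$$\sum_i\mathbb E\,m^{-1}\langle z_i\rangle^{-d-1}\le C,\qquad \int m^{-1}\langle z_i(s)\rangle^{-d-1}ds\le\frac CN.\tag{4}$$
With $\bar u=(0,u)\in\mathbb R^d$, differentiation gives
$$\dot w_i=w_i\zeta_i,\qquad \zeta_i=\lambda^2\ell_a^{-1}\,\bar u\cdot\Big(z_i-\sum_jw_jz_j\Big).\tag{5}$$

We often fix every sample except $j$. Among the others, let $D$ be the sum of the $k-1$ largest kernel values and $R$ the $k$-th smallest radius $|z_l|$, with $R=\infty$ if there is none. Then
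$$w_j=\sigma(|z_j|)\mathbf 1\{|z_j|<R\},\qquad \sigma(t)=\frac{e^{-\lambda^2t^2/2}}{e^{-\lambda^2t^2/2}+D},\qquad -\sigma'=\lambda^2t\,\sigma(1-\sigma).\tag{6}$$
In polar coordinates, for any $f\ge0$,
$$\lambda^2\int w_j(1-w_j)f(|z_j|)\,dz_j\le C\int_0^R(-\sigma'(t))f(t)\,t^{d-2}dt.\tag{7}$$

Let $\rho$ be the $m$-th smallest radius and $\Xi=\min(m,e^{\rho^2})\langle\rho\rangle$. A superscript such as $-i$ or $-ij$ means that those samples are deleted, with $k,m,\lambda$ unchanged. If fewer than $k$ samples remain, all are kept. Deletion can only increase $\Xi$. With $q_0=2d+6$, define
$$\mathcal A_i=\Xi^{q_0}w_i\langle z_i\rangle^{q_0}\Big(1+\lambda^2\sum_{j\ne i}w_j\langle z_j\rangle^{q_0}\Big),\qquad \mathcal A=\sum_i\mathcal A_i,\qquad W_i=\int w_i\,ds.$$

**Proposition 1.** *For every $s$ and $q\ge1$:*

*(a) $w_i\le Cm^{-1}\Xi^q\langle z_i\rangle^{-q}$ and $\mathbb E\,\Xi^q\le C$, also after deleting up to three samples.*

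*(b) For $i\ne j$, $\ \lambda^2\int w_iw_j\langle z_j\rangle^q\,dz_j\le Cm^{-2}(\Xi^{-ij})^{C}\langle z_i\rangle^{-q}$.*

*(c) $\mathbb E\mathcal A\le C$, $\ \mathbb E\mathcal A^{-i}\le C$, $\ \mathbb E[W_i^3\,|\,x_i]\le C/N^3$ and $\ \mathbb E\sum_iW_i\mathcal A_i\le C/N$.*

*Proof.* (a) The denominator of the weights is at least $me^{-\lambda^2\rho^2/2}$. Hence $mw_i\le\min(m,e^{\rho^2})$, which is trivial for $m=1$ and uses $\lambda^2\le2$ otherwise. Now let $|z_i|>\rho$. If $m=k$, then $w_i=0$. If $m<k$, then $\lambda\ge1$ and $mw_i\le e^{-(|z_i|-\rho)^2/2}$. These bounds give the first claim.

All radii are at most $2L/\ell_s$. For $1\le t\le2L/\ell_s$, consider the set of $z$ whose state part has norm at most $t/(8L^3)$ and whose action part has norm at most $1/2$. It lies in $\{|z|\le t\}$, has volume at least $ct$, and on it $\beta\ge1/(2L)$. The expected number of radii below $t$ is therefore at least $cmt$. Chernoff's bound gives
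$$\Pr(\rho>t)\le e^{-cmt}\qquad(t\ge t_0)\tag{8}$$
for a constant $t_0$. The same bound holds for the $(m+2)$-th smallest radius, and after three deletions. Thus $\rho$ has bounded moments, and
$$\mathbb E\min(m,e^{\rho^2})^q\le e^{qt_0^2}+m^qe^{-cmt_0}\le C.$$
The Cauchy-Schwarz inequality gives the second claim.

(b) The integrand vanishes unless $k\ge2$ and both samples are kept. In that case
$$w_i=(1-w_j)K_i/D\le2(1-w_j)\,w_i^{-j},$$
because the denominator of $w^{-j}$ is at most $2D$. We bound $w_i^{-j}$ by (a). It remains to show that
$$\lambda^2\int w_j(1-w_j)\langle z_j\rangle^qdz_j\le Cm^{-1}(\Xi^{-j})^C.$$
For $\lambda^2\le2$ this follows from (a). For $\lambda^2>2$ we have $m=1$ and $\sigma(t)\le\min(1,e^{((\rho^{-j})^2-t^2)/2})$. Using (7), $d\ge2$ and integration by parts, the left side is at most
$$C+C\int_0^\infty\sigma(t)\langle t\rangle^{q+d}dt\le C\langle\rho^{-j}\rangle^{q+d+1}.$$

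(c) In the $(i,j)$ term of $\mathcal A$, replace $\Xi$ by $\Xi^{-ij}$ and integrate out $z_j$ by (b), with $q=q_0+d+1$. The result is at most
$$C(nm)^{-1}(\Xi^{-ij})^C\langle z_i\rangle^{-d-1}.$$
Since $\Xi^{-ij}$ is independent of $z_i$, part (a) and (4) bound the expected sum over $i,j$ by $C$. The terms without $j$ are handled by (a) alone. The same argument, including (b), applies after one deletion.

Finally,
$$W_i\le C\int m^{-1}(\Xi^{-ij})^{d+1}\langle z_i\rangle^{-d-1}ds.$$
The right side does not depend on $x_j$. By Minkowski's inequality and (4), its $L^3$ norm given $x_i$ is at most $C/N$. Inserting it into the preceding computation and applying Hölder's inequality gives the last claim. ∎

The attenuation comes from the weighted covariance
$$\Sigma=\frac{\lambda^2}2\sum_{i,j}w_iw_j(z_i-z_j)(z_i-z_j)^\top=\lambda^2\sum_{i\ne j}w_iw_j(z_j-z_i)z_j^\top.$$
For $k=n$, the next result is analogous to the identity of Schulz et al. (1988) for thermal fluctuations in a random potential. Truncation adds a boundary term.

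**Proposition 2.** *For every $s$, $\ \|\mathbb E\Sigma-\kappa I\|\le C\delta$.*

*Proof.* In the $(i,j)$ term, integrate over $z_j$ first and replace its density by the constant $(m/n)\beta(x(s))$. The two densities differ by at most $(m/n)L\ell_a|z_j|$. By Proposition 1 and (4), the total error is at most $C\delta$.

All weights depend on $z_j$ only through $|z_j|$, so the part containing $z_iz_j^\top$ now integrates to zero. Summing the rest over $i\ne j$, and using (6) and integration by parts,
$$\lambda^2\int_{|z|<R}\sigma(1-\sigma)\,zz^\top dz=-\int_{|z|<R}\nabla\big[\sigma(|z|)-\sigma(R)\big]\,z^\top dz=I\int_{|z|<R}\big[\sigma(|z|)-\sigma(R)\big]dz.$$
The last integrand lies between $0$ and $w_j$. By Proposition 1(a), restoring the true density again costs at most $C\delta$ in total. When $j$ is kept, $\sigma(R)$ is its summand in (2), or zero if $k=n$. Summing over $j$ and taking expectations gives $\kappa I$. ∎

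## B The Gradient Expansion

Define
$$Y=\sum_i\dot w_iQ(x_i),\qquad \Phi=\int\mu Y\,ds,\qquad B=\int\sum_iw_i|x_i-x(s)|\,ds,$$
$$H_i=\sum_jw_j(\zeta_i-\zeta_j)^2,\qquad T=\sum_{i,j}w_iw_j|\zeta_i-\zeta_j|\,|x_i-x_j|.$$
The next proof compares two walks in the same environment, a standard device for random walks in random environments (Bolthausen and Sznitman, 2002).

**Proposition 3.** *There is a function $\tilde G$ of $X$ such that*
$$\mathbb E[(\hat G-\tilde G)^2\,|\,X]\le C\sum_i\Big(W_i+\sum_lW_l^2\Big)\int w_iH_i\,ds,\qquad|\tilde G-\Phi|\le CB\int T\,ds.$$
*This remains true if $\dot w_i=w_i\zeta_i$ is formed with any other scores $\zeta_i$ that depend only on $(s,X)$ and satisfy $\sum_iw_i\zeta_i=0$.*

*Proof.* Condition on $X$. A *data walk* starts at $S_0\sim\mu_0$, draws $i_t\sim w(S_t)$, collects $r_{i_t}$, and moves to $S_{t+1}=s'_{i_t}$. Expanding $\Lambda^{-1}$ in (1) gives
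$$\hat G=\sum_{t\ge0}\gamma^t\sum_{v\le t}\hat G_{vt},$$
where $\hat G_{vt}$ is the average of $F=\zeta_{i_v}(S_v)\,r_{i_t}$ over the walk. A *fresh walk* instead redraws the reward and next state from their law at $x_{i_t}$ on every visit. It defines $\tilde G_{vt}$ and $\tilde G$ in the same way.

*First bound.* Run two walks of $t+1$ steps, one after the other. With subscripts for their types,
$$\mathbb E(\hat G_{vt}-\tilde G_{vt})^2=\mathbb E_{\rm data,data}FF'-2\,\mathbb E_{\rm data,fresh}FF'+\mathbb E_{\rm fresh,fresh}FF'.$$
Let $\mathcal C$ be the event that an index occurs twice among the $2t+2$ steps. Outside $\mathcal C$ the three laws agree, so those contributions cancel. Since $|FF'|\le L^2(\zeta^2+\zeta'^2)/2$, it suffices to bound $\mathbb E[\zeta_{i_v}(S_v)^2;\mathcal C]$ for each of the $2t+2$ steps $v$, under each law.

Call a step *new* unless its state is a stored $s_i'$ that has been used before. The earlier indices determine whether a step is new. Given the earlier states and indices, the state of a new step has density at most $L$. The conditional law of its pair (state, index) is therefore dominated by $Lw_i(s)\,ds$.

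All steps up to and including the first repeated index are new. Hence $\mathcal C$ is covered by the events $\mathcal C_{v_1v_2}$ that steps $v_1<v_2$ are new and have the same index.

Note that $H_i=\zeta_i^2+\sum_jw_j\zeta_j^2$. If step $v$ is new, we bound $\zeta_{i_v}^2$ by $H_{i_v}(S_v)$. If it is not, then $\mathcal C$ has already occurred, and we may replace $\zeta_{i_v}^2$ by its conditional mean $\sum_jw_j\zeta_j^2$ at $S_v$. This mean is at most $H_{i_{v_0}}(S_{v_0})$, where $v_0$ is the earlier new step with the same state. Therefore
$$\mathbb E[\zeta_{i_v}^2;\mathcal C]\le\sum_{v_0}\sum_{v_1<v_2}\mathbb E\big[H_{i_{v_0}}(S_{v_0});\ v_0\text{ new},\ \mathcal C_{v_1v_2}\big].$$
By the domination above, a term with $v_0\in\{v_1,v_2\}$ is at most $L^2\sum_iW_i\int w_iH_i$. Any other term is at most $L^3\sum_lW_l^2\sum_i\int w_iH_i$. There are at most $(2t+2)^3$ terms. Minkowski's inequality and $\sum_t\gamma^t(t+1)^{5/2}<\infty$ give the first bound.

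*Second bound.* Let $\tilde\mu\le C$ be the discounted state density of the fresh walk and $\tilde V$ its value function. Put $\tilde Q(x)=r(x)+\gamma\int p(s|x)\tilde V(s)ds$. By the Markov property,
$$\tilde V=\sum_iw_i\tilde Q(x_i),\qquad \tilde G=\int\tilde\mu\sum_i\dot w_i\tilde Q(x_i)\,ds.$$
Assumption 1 makes $Q$ and $\nabla Q$ Lipschitz, so
$$|\tilde V-V|(s)\le\|\tilde Q-Q\|_\infty+C\sum_iw_i|x_i-x(s)|.$$
Integrating against $\gamma p(s|x)$ gives $\|\tilde Q-Q\|_\infty\le\gamma\|\tilde Q-Q\|_\infty+CB$. It follows that $\|\tilde V-V\|_1\le CB$, and then that $\|\nabla(\tilde Q-Q)\|_\infty\le CB$. Similarly,
$$\tilde\mu-\mu=\gamma\int(\tilde\mu-\mu)(s)\,p(\cdot|x(s))\,ds+\gamma\int\tilde\mu(s)\sum_iw_i(s)\big[p(\cdot|x_i)-p(\cdot|x(s))\big]ds.$$
This yields first $\|\tilde\mu-\mu\|_1\le CB$, and then $\|\tilde\mu-\mu\|_\infty\le CB$.

For any Lipschitz function $f$,
$$\sum_i\dot w_if(x_i)=\tfrac12\sum_{i,j}w_iw_j(\zeta_i-\zeta_j)\big(f(x_i)-f(x_j)\big)\tag{9}$$
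has absolute value at most $\mathrm{Lip}(f)\,T$. Apply this with $f=\tilde Q-Q$ and with $f=Q$ to obtain the second bound. ∎

**Proposition 4.** *For the scores (5), $\ |\mathbb E\Phi-\int\mu\kappa g\,ds|\le C\delta$ and $\operatorname{Var}\Phi\le C/(Nh_a^2)$.*

*Proof.* A Taylor expansion of $Q$ at $x(s)$ in (9) gives
$$|Y-\bar u^\top\Sigma\,b|\le C\delta\mathcal A,\qquad b=\big((h_s/h_a)\nabla_sQ,\ \nabla_aQ\big)(x(s)).\tag{10}$$
Since $\bar u\cdot b=g$, Propositions 1(c) and 2 give the claim about the mean.

For the variance we treat each copy of $\mathcal S$ separately. We may assume $k\ge2$, since otherwise $Y=0$. The Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi^{-i})^2$. By the Cauchy-Schwarz inequality and (4),
$$\operatorname{Var}\Phi\le\frac CN\int\sum_i\mathbb E\big[m\langle z_i\rangle^{d+1}(Y-Y^{-i})^2\big]ds.\tag{11}$$

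By (9), $Y=\frac12\sum_{j,l}w_jw_ly_{jl}$. Here $y_{jl}$ involves only samples $j$ and $l$, $y_{jj}=0$, and $|y_{jl}|\le C\lambda^2\langle z_j\rangle^2\langle z_l\rangle^2$.

If $i$ is not kept, then $Y=Y^{-i}$. Otherwise let $*$ be the first discarded sample and $\omega=w_*^{-i}\le w_i$, with $\omega=0$ if $k=n$. On the other kept samples, $w=tw^{-i}$ with $t=(1-w_i)/(1-\omega)\in[1-w_i,1]$. Since $1-t^2\le2w_i$, Jensen's inequality gives
$$(Y-Y^{-i})^2\le3\Big[w_i^2\sum_jw_jy_{ij}^2+w_i^2\sum_{j,l}w_j^{-i}w_l^{-i}y_{jl}^2+\omega^2\sum_jw_j^{-i}y_{*j}^2\Big].$$
We bound the three terms in turn.

- The first is at most $C\lambda^2m^{-1}\langle z_i\rangle^{-d-1}\mathcal A_i$, by Proposition 1(a) applied to one factor $w_i$.
- The second is at most $C\lambda^2m^{-2}\langle z_i\rangle^{-2d-2}\mathcal A^{-i}$, by the same bound applied to both factors $w_i$.
- The third is at most $C\lambda^2m^{-2}\langle z_*\rangle^{-2d-2}\mathcal A^{-i}$. For $m=1$, use $\omega^2\le\omega$ and the definition of $\mathcal A_*^{-i}$. For $m\ge2$, use $\lambda^4\le2\lambda^2$ and bound $\omega$ by Proposition 1(a) with $q=d+3$.

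Now $|z_*|\ge|z_i|$, and $\mathcal A^{-i}$ is independent of $z_i$. By (4) and Proposition 1(c), the integrand in (11) is at most $C\lambda^2\le C/h_a^2$. ∎

**Proof of Theorem 1.** By (5) we have $w_iH_i\le Ch_a^{-2}\mathcal A_i$ and $T\le C\mathcal A$. Also $B\le C\delta\int\mathcal A$ and $\sum_iW_i^2\le\int\sum_iW_i\mathcal A_i$. Propositions 1(c) and 3, with Markov's inequality, give
$$\hat G-\Phi=O_P\big(\delta+(h_a\sqrt N)^{-1}\big).$$
Proposition 4 completes the proof. ∎

**Proof of Theorem 2.** (a) Passing to subsequences, we may assume that $k<n$ and that $k$ is either constant or tends to infinity.

If $k$ is constant, then $\nu\to0$, so $m=1$ and $\lambda\to\infty$. Each summand in (2) is at most
$$K_{(3)}/K_{(2)}=\exp\big(-\lambda^2(|z|_{(3)}^2-|z|_{(2)}^2)/2\big).$$
The points $z_i$ converge in law to a Poisson process of intensity $\beta(x(s))$, whose radii are distinct. The ratio thus tends to zero in probability. The sum in (2) is bounded by one, so $\kappa\to1$.

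If $k\to\infty$, then $k/m\to\infty$. With $R$ as in (6), Markov's inequality gives $\Pr(R\le t)\le Cmt^d/k\to0$ for every $t$. After $j$ is deleted, $\sigma(R)$ is the weight of the sample at radius $R$. By Proposition 1(a),
$$1-\kappa=n\,\mathbb E[\sigma(R);|z_j|<R]\le Cm\,\mathbb E[R^d\sigma(R)]\le C\,\mathbb E\big[(\Xi^{-j})^{d+1}\langle R\rangle^{-1}\big]\to0.$$

(b), (c) For $k=1$, formula (2) gives $\kappa=0$. In general, put $U=\lambda|z|_{(k+1)}$. Each denominator in (2) is at most $k$, so
$$\kappa\le1-\mathbb Ee^{-U^2/2}.$$
For fixed $t$, the number of $i$ with $\lambda|z_i|\le t$ is binomial with mean $(1+o(1))\,\nu v_dt^d\beta(x(s))$, uniformly in $s$. Thus $U\to0$ in probability if $k/\nu\to0$, and $U$ is uniformly tight if $k/\nu$ is bounded. This proves (b) and the first part of (c).

In the last case, $U$ converges in probability to the constant $R$ of the theorem. Given $U$, the kept points $\lambda z_i$ are i.i.d. and asymptotically uniform on the ball of radius $U$. By the law of large numbers, the sum in (2) tends to $e^{-R^2/2}$ divided by the average of $e^{-|z|^2/2}$ over the ball of radius $R$. This is the stated limit. ∎

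## C Necessity and Optimality

**A Three-Stage Problem.** Let $\mathcal S$ consist of unit cubes $\mathcal S_0,\mathcal S_1,\mathcal S_2$ at mutual distance at least 3. Let $\chi_l$ be smooth with values in $[0,1]$, equal to one within distance 1 of $\mathcal S_l$ and to zero at distance 2 or more.

The initial state is uniform on $\mathcal S_0$. The next state is uniform on $\mathcal S_1$ with probability $\chi_0(s)$, and uniform on $\mathcal S_2$ otherwise. The density $\beta$ is uniform on the product of $[-1,1]^{d_a}$ with a state box containing the 2-neighborhood of $\mathcal S$. Let $\mathbf e$ be the first unit vector of the action space. Mean rewards are cut off smoothly outside the support of $\beta$, so that Assumption 1 holds.

For the example in Section 5.1, take $\pi_\theta\equiv\theta\mathbf e$ with $|\theta|\le1/2$, and $r=(\chi_0-2\chi_1/\gamma)\,\mathbf e\cdot a$. The return is $-\theta$, while the semi-gradient is $+1$.

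**Proof of Theorem 3.** If $k\ge\nu$, then $\delta\le\ell_a\le2\delta$, so $N$ is of order $n\delta^{d_a}$. Sufficiency therefore follows from Theorems 1 and 2(a).

For necessity, use the three-stage problem with $\pi_\theta=\theta\chi_1\mathbf e$ at $\theta=0$. Let $r_i=\chi_1(s_i)(\alpha_i+\xi_i)$, where $\alpha_i=\mathbf e\cdot a_i$ and the $\xi_i$ are independent random signs. Then $G=\gamma$. Suppose that $\hat G\to\gamma$ in probability.

*Step 1: reduction to one transition.* With probability tending to one, every $x(s)$ has at least $cn$ samples within Euclidean distance $1/2$. Their kernel values are at least $e^{-1/(8h_s^2)}$. Samples with $|s_j-s|>1$ have kernel values at most $e^{-1/(2h_s^2)}$, and they are kept only if all the near samples are. Their total weight is therefore at most $Ce^{-3/(8h_s^2)}=o(h_a^2)$, while $|\zeta_j|\le2/h_a^2$.

A data walk that avoids such samples visits $\mathcal S_0,\mathcal S_1,\mathcal S_2,\mathcal S_2,\dots$, and its score and reward vanish except at time 1. Hence
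$$\hat G=\gamma\sum_jc_j(\alpha_j+\xi_j)+o_P(1),\qquad c_j=\sum_i\varepsilon_i\,\dot w_j(s_i').$$
Reversing all signs $\xi_j$ preserves the law of the data. So $\sum_jc_j\alpha_j\to1$ and $\sum_jc_j\xi_j\to0$ in probability. Given the $c_j$, the Paley-Zygmund inequality shows that $|\sum_jc_j\xi_j|\ge\frac12(\sum_jc_j^2)^{1/2}$ with probability at least $3/16$. Therefore $\sum_jc_j^2\to0$ in probability.

*Step 2: the conditions on $k$.* On $\mathcal S_1$ we have $\sum_j\dot w_j\alpha_j=\bar u^\top\Sigma\bar u\ge0$, and on the other cubes $\dot w=0$. The density of $s_i'$ is at most one. Fatou's lemma and Proposition 2 give
$$1\le\liminf\mathbb E\sum_jc_j\alpha_j\le\liminf\int_{\mathcal S_1}\kappa\,ds.$$
Applying Theorem 2(b, c) to subsequences, we find that $k\ge2$ eventually and $k/\nu\to\infty$. In particular, both copies of $\mathcal S$ eventually have the same $m$ and $\lambda$.

*Step 3: few samples carry the gradient.* Fix $M\ge2$ and let $\mathcal I=\{i:|a_i|\le M\ell_a\}$. Then
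$$\mathbb E|\mathcal I|\le CM^{d_a}N,\qquad\sum_{i\notin\mathcal I}\varepsilon_i\le M^{-1}\int\mathcal A\,ds.$$
By (5),
$$|\dot w_j\alpha_j|\le\sum_{l\ne j}t_{jl},\qquad t_{jl}=\lambda^2w_jw_l\langle z_j\rangle^2\langle z_l\rangle.$$
Call a pair $(j,l)$ with $j\ne l$ *active at $s$* if $|z_j|,|z_l|\le M$ and, in the case $\lambda^2>2$, also $w_j(1-w_j)\ge M^{-d-2}$.

The sum of $t_{jl}$ over inactive pairs has expectation at most $C/M$. Indeed, pairs with a radius above $M$ contribute at most $\mathcal A/M$. For the remaining pairs we have $m=1$, and the set $\{\sigma\in[0,1]:\sigma(1-\sigma)<M^{-d-2}\}$ has length at most $4M^{-d-2}$. By (7), their expected contribution is at most $CM^3M^{d-2}M^{-d-2}=C/M$.

Let $\mathcal J$ be the set of $j$ for which some pair $(j,l)$ is active at some $s_i'$ with $i\in\mathcal I$. Integrating over the $s_i'$ given $X$, the preceding bounds show that
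$$\sum_{j\notin\mathcal J}|c_j\alpha_j|=O_P(1/M),$$
uniformly in $M$. Fix $M$ so that this sum is at most $1/4$ with probability at least $3/4$.

We always have $\mathcal J\subset\mathcal I$. When $\lambda^2>2$, we also have
$$\mathbb E\big[|\mathcal J|\,\big|\,X\big]\le|\mathcal I|\,M^{d+2}\int\sum_jw_j(1-w_j)\,ds\le|\mathcal I|\,M^{d+2}\lambda^{-2}\int\mathcal A\,ds.$$
In both cases $|\mathcal J|=O_P(N/\lambda^2)$. For large $n$, with probability at least $1/2$,
$$\tfrac12\le\sum_{j\in\mathcal J}c_j\alpha_j\le M\ell_a|\mathcal J|^{1/2}\Big(\sum_jc_j^2\Big)^{1/2}=h_a\sqrt N\cdot o_P(1).$$
Hence $Nh_a^2\to\infty$, which is the last condition in (3). ∎

**Proof of Theorem 4.** Here $\nu=m=\lambda=1$, $\delta=h_a$ and $N=h_a^{-d_*}$, so $(h_a\sqrt N)^{-1}\le h_a$. On the initial copy the scores are unchanged and the earlier bounds apply. On the other copy they are divided by $\tau(R)\ge c\min(1,R^2)$, where now $R=|z|_{(3)}$. Proposition 3 applies to these scores. For kept $i$,
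$$H_i\le Ch_a^{-2}(R^2+R^{-2}),\qquad T+|Y|+\|\Sigma\|/\tau(R)\le C\langle R\rangle^2.$$
By (8), $R$ has bounded moments of every positive order, also after a deletion.

*Comparison.* If $i$ is kept, then $R$ equals the second smallest radius $R'$ among the other samples, and $|z_i|\le R'$. Thus
$$w_iH_i\le Ch_a^{-2}\langle z_i\rangle^{-d-1}\big(R'^{\,d+3}+R'^{-2}\big).$$
The last factor is independent of $x_i$. It is bounded in $L^{3/2}$, because $\Pr(R'<t)\le Ct^{2d}$ and $d\ge2$. Hölder's inequality, (4) and Proposition 1(c) give
$$\mathbb E\sum_iw_iH_i\le Ch_a^{-2},\qquad\mathbb E\sum_iW_iw_iH_i\le Ch_a^{-2}/N.$$
Proposition 3 now yields $\hat G^\circ-\Phi=O_P(h_a)$.

*Variance.* We have $|Y-Y^{-i}|\le C\langle R^{-i}\rangle^2\,\mathbf 1\{|z_i|\le R^{-i}\}$. So (11) gives $\operatorname{Var}\Phi\le C/N$.

*Mean.* The Taylor expansion behind (10) gives
$$|Y-\bar u^\top\Sigma b/\tau(R)|\le Ch_aR^3/\tau(R)\le Ch_a\langle R\rangle^3.$$
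Given $R$, the two kept points are i.i.d., and their law is within total variation distance $Ch_aR$ of the uniform law on $\{|z|<R\}$. For uniform points, the integration by parts in Proposition 2 is exact and gives
$$\mathbb E\Sigma=\Big(1-2\,\mathbb E\frac{e^{-R^2/2}}{e^{-R^2/2}+e^{-|z|^2/2}}\Big)I=\mathbb E\tanh\Big(\frac{R^2-|z|^2}4\Big)I=\tau(R)\,I.$$
Hence $|\mathbb EY-g|\le Ch_a\mathbb E\langle R\rangle^3\le Ch_a$. This proves the upper bound.

*Lower bound.* We use the standard two-point argument. Take the three-stage problem with $\pi_\theta=\theta\chi_1\mathbf e$ at $\theta=0$, and rewards in $\{-1,1\}$ that are independent of the next state given $x$. Let $f$ be smooth and supported in the unit ball, with $|f|\le1/2$ and $\mathbf e\cdot\nabla f(0)>0$.

For $h\le1$, the mean rewards $0$ and $h^2f(a/h)$ both satisfy Assumption 1 with a fixed $L$. Their policy gradients differ by $\gamma h\,\mathbf e\cdot\nabla f(0)$. The Kullback-Leibler divergence between the two laws of the data is at most $Cnh^{d_a+4}$. For $h=cn^{-1/(d_a+4)}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator therefore errs by at least half the difference with probability at least $1/4$. ∎
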